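# Optimal QoS Partition on Multicast Trees: A Short Proof

Claude

*Autonomous unpublished manuscript*

Abstract—**We consider the partition of end-to-end delay requirements among the links of a given multicast tree at minimum total cost. Delays are integers, and link costs are convex, nonincreasing and evaluated in unit time. Lorenz and Orda proved that, for a tree with $n$ links and depth $t$ and a common requirement $D$, the problem is solvable in $O(n^2t\log(D/n))$ time. We derive this bound from one exchange argument and the textbook dynamic program on a tree. The proof uses no greedy structure and no convexity of sub-tree costs. It gives the sharper bound $O(nt^2\log(D/t))$, even when members have different requirements of at most $D$. A further classical lemma reduces the time to $O(nt\log(D/t))$. The two lemmas also recover Lorenz and Orda's bound for heterogeneous groups and the guarantee of their own algorithm.**

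Keywords—**QoS partitioning, Multicast, Convex costs, Proximity, Scaling, Dynamic programming.**

## I. Introduction

A multicast connection with a delay guarantee must obtain a local guarantee from each link of its tree, and tighter guarantees cost more. Choosing them is a resource allocation problem with overlapping constraints, since delay granted to a link is charged to every member below it.

Lorenz and Orda [9] formulated this as Problem MOPQ. Their main result [9, Theorem 4] is that, for integer delays and convex nonincreasing costs, their Algorithm BINARY-MOPQ finds an optimal partition in $O(n^2t\log(D/n))$ time. Here $n$ is the number of links, $t$ is the depth and $D$ is the common requirement. The proof has four parts:

1. a greedy theory for unicast paths;
2. its transfer to trees, through convexity of sub-tree costs and optimal sub-structure (their Lemmas 4–6);
3. the analysis of two recursive procedures that maintain marginal costs (their Theorem 3);
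4. an induction comparing these marginal costs at two granularities (their Lemmas A.1, A.2 and 7).

In this paper we obtain the time bound from a single lemma. We take the variables to be the delays from the source to the nodes, and show directly that halving the granularity moves each node of an optimal solution by only $O(t)$ steps. Thus each node has $O(t)$ candidate values, and a dynamic program can try them all. Convexity is used once, on individual links.

Several ingredients are known. Proximity-based scaling is the method of Hochbaum and Shanthikumar [5]. It is also used in [9], whose Lemma 7 bounds the change at the root link by the depth. In node variables, Problem MOPQ is a convex cost tension problem, which is solved on general graphs by flow and cut algorithms [1], [2], [8]. Dynamic programming on trees and the convolution of convex functions are standard; see, e.g., [3], [7].

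Closest to our lemma is the proximity theorem for $L^\natural$-convex functions [6], [11, Theorem 7.18]. From that theory we borrow the idea of moving two solutions towards each other on a set of nodes. The general theorem leaves order $n$ candidates per node. The plain dynamic program then costs $O(n^3)$ per granularity, which misses the bound of [9] on shallow trees unless convexity of its tables is also proved and exploited. Our contribution is to grow the set along the links of the tree. This gives a direct proof and replaces $n$ by $t$, so that the additional step is unnecessary.

Other related studies treat more general problems. Algorithms for integer programs of small treedepth [4] apply here, but their bounds are at least exponential in the depth. QoS partition with discrete or nonconvex costs, where one turns to pseudo-polynomial or approximate solutions, is studied in [10], [12], [13]. Our proofs rely on none of the cited results.

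Section II states the problem. Section III contains the entire proof of the main bound. Section IV gives a faster implementation and treats the heterogeneous bound and the original algorithm of [9]. Section V concludes.

## II. Model and Problem

### A. QoS Requirements

Let $\boldsymbol T$ be a tree with node set $V$ and $n$ links, directed away from a source $s$. Its depth $t$ is the largest number of links on a path from $s$ to a leaf. The multicast group $M\subseteq V\setminus\{s\}$ contains all the leaves. Each $m\in M$ has an integer requirement $D_m\ge0$, and $D$ denotes the largest requirement of a leaf. The group is *homogeneous* if all requirements equal $D$.

A *partition* $\boldsymbol x$ assigns an integer delay $x_l$ to each link. We identify it with its vector $\boldsymbol y$ of *node delays*, defined by $y_s=0$ and $x_l=y_v-y_u$ for $l=(u,v)$.

### B. Cost Functions

A function $f:\mathbb Z\to\mathbb R\cup\{\infty\}$ is *convex* if

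$$f(a+1)+f(b-1)\le f(a)+f(b)\qquad\text{for all }a<b. \tag{1}$$

Equivalently, the points where $f$ is finite form an interval, on which the increments of $f$ are nondecreasing. If $f(a)$ and $f(b)$ are finite and $1\le\alpha,\beta\le b-a$, then the average of the first $\alpha$ increments on $[a,b]$ is at most the average of the last $\beta$. That is,

$$\frac{f(a+\alpha)-f(a)}{\alpha}+\frac{f(b-\beta)-f(b)}{\beta}\le0. \tag{2}$$

Each link $l$ has a convex nonincreasing cost function $c_l(x)$, which is finite exactly for $x\ge\mu_l$. The integer $\mu_l\ge0$ is the smallest delay that the link can offer. We take it as given; otherwise a binary search finds it within all the time bounds below. Cost evaluations and arithmetic operations take unit time.

### C. Problem Formulation

For $\boldsymbol y\in\mathbb Z^V$ with $y_s=0$ and $y_m\le D_m$ for all $m\in M$, let

$$F(\boldsymbol y)=\sum_{l=(u,v)\in\boldsymbol T}c_l(y_v-y_u).$$

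For any other $\boldsymbol y$, let $F(\boldsymbol y)=\infty$. We call $\boldsymbol y$ *feasible* if $F(\boldsymbol y)<\infty$.

*Problem MOPQ:* Find a feasible $\boldsymbol y$ that minimizes $F$.

A feasible partition exists if and only if $\{\mu_l\}$ is feasible, and we assume that it is. Link delays are nonnegative, so every feasible $\boldsymbol y$ lies in $\{0,\dots,D\}^V$. The algorithms ignore the trivial case $D=0$.

Throughout, $\log X$ stands for $\log_2(2+X)$, so that the bounds are meaningful for small $X$. To compare bounds we use

$$a\log(X/a)\le b\log(X/b)\qquad(1\le a\le b,\ X\ge0), \tag{3}$$

which follows from Bernoulli's inequality: $(2+X/b)^{b/a}\ge1+b/a+X/a\ge2+X/a$.

## III. Solution to Problem MOPQ

### A. Proximity

For an integer $\delta\ge1$, call a feasible $\boldsymbol y$ *$\delta$-minimal* if it minimizes $F$ on the grid $\boldsymbol y+\delta\mathbb Z^V$. A $1$-minimal vector solves Problem MOPQ. The next lemma says that a finer grid needs to be searched only near a coarse solution.

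*Lemma 1:* Let $\alpha\ge\beta\ge1$ be integers, and let $\boldsymbol y$ be $\alpha$-minimal. Then some minimizer $\boldsymbol z$ of $F$ on $\boldsymbol y+\beta\mathbb Z^V$ satisfies $|z_v-y_v|\le3t\alpha$ for all $v\in V$.

*Proof:* Choose the minimizer $\boldsymbol z$ with the least $\sum_v|z_v-y_v|$, and suppose that $|z_v-y_v|>3t\alpha$ for some $v$. Let $\sigma=\pm1$ be the sign of $z_v-y_v$, and let $\boldsymbol h=\sigma(\boldsymbol z-\boldsymbol y)$.

Let $S$ be the set of nodes reachable from $v$ by traversing links, in either direction, so that each step lowers $\boldsymbol h$ by less than $\alpha$ (steps that raise it are allowed). A simple path has at most $2t$ links, hence

- (i) $h_u\ge h_v-2t\alpha\ge\alpha$ for every $u\in S$.

By the definition of $S$,

- (ii) $h_u-h_w\ge\alpha$ whenever $u\in S$ and $w\notin S$ are adjacent.

Move the two vectors towards each other on $S$:

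$$\boldsymbol y'=\boldsymbol y+\sigma\alpha\mathbf 1_S,\qquad \boldsymbol z'=\boldsymbol z-\sigma\beta\mathbf 1_S .$$

By (i), both $y'_u$ and $z'_u$ lie between $y_u$ and $z_u$ for every node $u$. Therefore the new vectors vanish at $s$ and meet all the requirements.

A link changes its delay only if it joins some $u\in S$ to some $w\notin S$. Its delay is then $\pm(y_u-y_w)$ under $\boldsymbol y$, and similarly under $\boldsymbol z$. By (ii), these two delays are at least $\alpha$ apart, and they move towards each other by $\alpha$ and $\beta$ respectively. Summing (2) over these links, with $\alpha$ and $\beta$ interchanged where the delay under $\boldsymbol y$ is the larger, gives

$$\frac{F(\boldsymbol y')-F(\boldsymbol y)}{\alpha}+\frac{F(\boldsymbol z')-F(\boldsymbol z)}{\beta}\le0 .$$

The first term is nonnegative because $\boldsymbol y$ is $\alpha$-minimal. Hence $\boldsymbol z'$ is also a minimizer on $\boldsymbol y+\beta\mathbb Z^V$. By (i) it is closer to $\boldsymbol y$ than $\boldsymbol z$ is, a contradiction. ∎

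### B. Polynomial Solution

Algorithm WINDOW-MOPQ (Fig. 1) gives each node a window of $12t+1$ candidate delays, selects the best combination, and halves the granularity.

```
WINDOW-MOPQ:
1  y ← the node delays of the partition {μ_l}
2  δ ← ⌈D/t⌉
3  loop
4      W_v ← { y_v + kδ : k integer, |k| ≤ 6t }, for all v
5      y ← a minimizer of F on the product of the sets W_v
6      if δ = 1 return y
7      δ ← ⌈δ/2⌉
```

Fig. 1. Algorithm WINDOW-MOPQ

*Theorem 1:* In the model of Section II, Algorithm WINDOW-MOPQ solves Problem MOPQ, for homogeneous or heterogeneous groups, in $O(nt^2\log(D/t))$ time. In particular, it does so in $O(n^2t\log(D/n))$ time.

*Proof:* We claim that the windows always contain a minimizer of $F$ on $\boldsymbol y+\delta\mathbb Z^V$, so that Line 5 produces a $\delta$-minimal vector. In the first iteration $t\delta\ge D$, and they contain every feasible point of the grid. In each later iteration $\boldsymbol y$ is $\alpha$-minimal for the previous granularity $\alpha\le2\delta$, and Lemma 1 gives the claim. Thus the output is $1$-minimal.

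To implement Line 5, let $f_u(a)$ be the least cost of the links below $u$ when $u$ has delay $a\in W_u$, subject to the windows and requirements at and below $u$. If $u\in M$ and $a>D_u$, then $f_u(a)=\infty$. Otherwise,

$$f_u(a)=\sum_{l=(u,v)}\ \min_{b\in W_v}\ \bigl[c_l(b-a)+f_v(b)\bigr], \tag{4}$$

where the sum is over the links leaving $u$. We fill these tables from the leaves upwards, and then follow the minimizing choices downwards from $f_s(0)$. This takes $O(t^2)$ time per link, and there are $O(\log(D/t))$ iterations. The second bound follows from (3), since $t\le n$. ∎

This completes the proof of the main bound.

### C. Example

The radius in Lemma 1 must grow linearly with $t$. Take a path of $t$ links with requirement $D\ge t$. Let the first link cost $2\max\{D-x,0\}$, and let every other link cost $3$ at delay $0$ and nothing at a positive delay.

Moving two units from the first link to another link loses $4$ and gains at most $3$, so $(D,0,\dots,0)$ is $2$-minimal. Moving one unit to a link of delay $0$ loses $2$ and gains $3$, so the unique optimum is $(D-t+1,1,\dots,1)$. The end of the first link moves by $t-1$.

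## IV. Faster and Greedy Solutions

Theorem 1 does not depend on this section. Here we add one classical fact, which accelerates (4) and yields Theorems 4 and 5 of [9] in their original forms.

### A. Greedy Property

Let $p$ and $q$ be convex, and infinite at all sufficiently negative arguments. Define

$$(p\oplus q)(k)=\min_{i+j=k}\,[p(i)+q(j)].$$

A pair $(i,j)$ is *optimal for $k$* if it attains this minimum and the minimum is finite.

*Lemma 2:* The function $g=p\oplus q$ is convex. If $(i,j)$ is optimal for $k$, $\sigma=\pm1$ and $g(k+\sigma)<\infty$, then $(i+\sigma,j)$ or $(i,j+\sigma)$ is optimal for $k+\sigma$.

*Proof:* Take any optimal pairs $(i,j)$ for $k$ and $(i',j')$ for $k'>k$. Either $i<i'$ or $j<j'$, and by symmetry we may assume the former. By (1),

$$g(k+1)+g(k'-1)\le[p(i+1)+q(j)]+[p(i'-1)+q(j')]\le g(k)+g(k').$$

This proves (1) for $g$, the case of an infinite right side being trivial. For $k'=k+1$ the two ends are equal, so $(i+1,j)$ is optimal for $k+1$ and $(i'-1,j')$ is optimal for $k$. As both pairs were arbitrary, the second assertion follows for both signs. ∎

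### B. Faster Solution and Heterogeneous Groups

For heterogeneous groups, [9, Theorem 5] uses the following parameter. Let $\bar D_v$ be the smallest requirement at or below a node $v\ne s$, let $\bar D_s=0$, and put

$$x^{\max}=\max_{(u,v)\in\boldsymbol T}(\bar D_v-\bar D_u).$$

Summing these differences along the path to a leaf shows that $D\le t\,x^{\max}$.

*Theorem 2:* In the model of Section II, Algorithm WINDOW-MOPQ can be implemented in $O(nt\log(D/t))$ time. In particular, the heterogeneous problem is solvable in $O(n^2t\log(x^{\max}/n))$ time.

*Proof:* Fix an iteration, with windows centered at $\boldsymbol y$. Put $q_u(k)=f_u(y_u-k\delta)$ for $|k|\le6t$, and $q_u(k)=\infty$ otherwise. For $l=(u,v)$, put $p_l(i)=c_l(y_v-y_u+i\delta)$. By (4), $q_u$ is the restriction of $\sum_{l=(u,v)}p_l\oplus q_v$ to an interval. By Lemma 2 and induction from the leaves, every $q_u$ is convex.

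Since $\boldsymbol y$ is feasible, $(p_l\oplus q_v)(0)$ is finite, and a scan of $W_v$ finds an optimal pair for $0$. Lemma 2 then gives the values and optimal pairs for $k=\pm1,\dots,\pm6t$ in constant time each. Once a value is infinite, so are all further values in that direction. Thus (4) takes $O(t)$ time per link, which proves the first bound. Finally, by (3),

$$\log(D/t)\le\log x^{\max}\le n\log(x^{\max}/n).\qquad∎$$

### C. The Algorithm of Lorenz and Orda

Let the group be homogeneous. As in [9], assume that a single link $r$ leaves $s$, since the sub-trees at $s$ can be treated separately. Let $N(l)$ be the set of links immediately below $l$, and let $\boldsymbol T_l$ consist of $l$ and all the links below it. Write

$$\Delta_l(x,\delta)=\frac{c_l(x+\delta)-c_l(x)}{|\delta|}.$$

We first restate the algorithm. For each link $l$ and each $\sigma=\pm1$, it stores

$$A_l^\sigma=\min\{\Delta_l(x_l,\sigma\delta),\,B_l^\sigma\},\qquad\text{where}\quad B_l^\sigma=\sum_{e\in N(l)}A_e^\sigma ,$$

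with $B_l^\sigma=\infty$ if $N(l)$ is empty.

- **TREE-ADD$(l,\sigma)$** adds $\sigma\delta$ to $x_l$ if the first term attains the minimum in $A_l^\sigma$. Otherwise it calls TREE-ADD$(e,\sigma)$ for all $e\in N(l)$. It then updates $A_l^{\pm1}$.
- **BALANCE$(l)$** first calls BALANCE$(e)$ for all $e\in N(l)$. For $\sigma=1$ and then $\sigma=-1$, while $\Delta_l(x_l,-\sigma\delta)+B_l^\sigma<0$, it makes a *move*: it subtracts $\sigma\delta$ from $x_l$ and calls TREE-ADD$(e,\sigma)$ for all $e\in N(l)$. It then updates $A_l^{\pm1}$.
- **BINARY-MOPQ** calls BALANCE$(r)$ with $\delta=\lceil D/n\rceil$, and repeats with $\delta\leftarrow\lceil\delta/2\rceil$ until the call with $\delta=1$ is complete. Each such call is a *phase*.

A feasible partition is *tight* if every leaf has delay exactly $D$. We allow any tight starting partition. When all $\mu_l=0$, this includes the start used in [9], which assigns $D$ to $r$ and zero elsewhere. In general, one may take $\{\mu_l\}$ and add the slack to the leaf links.

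*Theorem 3:* In the model of Section II, for a homogeneous group and a tight start, Algorithm BINARY-MOPQ solves Problem MOPQ in $O(n^2t+nt^2\log(D/n))$ time, hence in $O(n^2t\log(D/n))$ time.

*Proof:* Fix a phase, starting from a tight partition $\boldsymbol x^0$, and consider only allocations congruent to $\boldsymbol x^0$ modulo $\delta$. Let $g_l(k)$ be the least cost of $\boldsymbol T_l$ when all its top-to-leaf paths have $k\delta$ more delay than under $\boldsymbol x^0$. Then

$$g_l=p_l\oplus q_l,\qquad p_l(i)=c_l(x_l^0+i\delta),\qquad q_l=\sum_{e\in N(l)}g_e ,$$

except that for a leaf link $q_l$ is $0$ at $0$ and infinite elsewhere. By Lemma 2, all these functions are convex.

Call $\boldsymbol T_l$ *balanced at $k$* if its current allocation attains $g_l(k)<\infty$. Equivalently, for some pair $(i,j)$ optimal for $k$, we have $x_l=x_l^0+i\delta$ and every $\boldsymbol T_e$ with $e\in N(l)$ is balanced at $j$.

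*Correctness.* Suppose that $\boldsymbol T_l$ is balanced at $k$ and its stored values are up to date. We claim that $\delta A_l^\sigma=g_l(k+\sigma)-g_l(k)$ and that, if this is finite, TREE-ADD$(l,\sigma)$ leaves $\boldsymbol T_l$ balanced at $k+\sigma$ with up-to-date values. By induction from the leaves, $\delta B_l^\sigma=q_l(j+\sigma)-q_l(j)$. So the procedure compares the two pairs of Lemma 2 and realizes the cheaper one, which proves the claim.

Next, BALANCE$(l)$ leaves $\boldsymbol T_l$ balanced at $0$. By induction, its recursive calls do so for the sub-trees below $l$. By the claim, its loops then descend in unit steps from $j=0$ on the convex function

$$\phi_l(j)=p_l(-j)+q_l(j).$$

They stop at the minimizer $j_l$ nearest to $0$, after $|j_l|$ moves, and $(-j_l,j_l)$ is optimal for $0$.

Any feasible partition on the grid can be made tight by adding its slack to the leaf links. This keeps it on the grid and does not increase its cost. Hence the phase ends with a tight $\delta$-minimal partition, and the last phase ends with an optimal one. For the same reason, each $\boldsymbol T_l$ ends the phase $\delta$-minimal as an instance of its own, with its current path delay as the requirement.

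*Complexity.* In the first phase, $|j_l|\le D/\delta\le n$. In a later phase, apply Lemma 1 to the instance $\boldsymbol T_l$, with the previous granularity $\alpha\le2\delta$ and with $\beta=\delta$, and make the resulting minimizer tight. If $l$ is not a leaf link, its delay is within $6t\delta$ of $x_l^0$, so $|j_l|\le6t$. Leaf links make no moves.

A move at $l$ takes $O(|\boldsymbol T_l|)$ time, and $\sum_l|\boldsymbol T_l|\le nt$ because each link lies in at most $t$ sub-trees. The first phase therefore takes $O(n^2t)$ time, and each of the $O(\log(D/n))$ others takes $O(nt^2)$. ∎

## V. Conclusions

With integer delays and convex costs, the polynomial bound for Problem MOPQ follows from one observation. If a coarse and a fine solution are far apart at some node, they can be moved towards each other on a connected set of nodes, and only the links at the boundary of that set are affected. This confines the search to $O(t)$ values per node, where exhaustive dynamic programming already meets the bound of [9].

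The greedy structure is needed only to save a further factor of $t$, which also gives the bound in terms of $x^{\max}$, and to analyze the original algorithm. The example of Section III-C shows that the proximity radius has the right order. It does not rule out faster algorithms that avoid scanning whole windows.
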